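# Learning-Augmented Caching and $k$-Server with Misaligned Hypotheses

Claude

*Autonomous unpublished manuscript*

## Abstract

In the framework of explicit predictors of Eliáš, Kaplan, Mansour and Moran, a caching algorithm receives $\ell$ candidate request sequences. Its regret is bounded in terms of the Hamming distance from the input to the best candidate. A single missing request can make this distance as large as the input. We ask what it costs to learn both which hypothesis the input follows and where in that hypothesis it currently is.

We show that synchronization costs only a constant factor. There is a deterministic polynomial-time algorithm with cost $\mathrm{OPT}+O(d+k\log\ell)$, where $k$ is the cache size and $d$ is the edit distance to the best hypothesis. The result holds for the $k$-server problem on every metric space of diameter at most 1. Moreover, skipping or repeating a block of $L$ requests adds only $O(k\log(1+L/k))$ to the regret, and changing the hypothesis adds $O(k\log\ell)$. All these prices are optimal up to constants, even for randomized caching algorithms.

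## 1 Introduction

Eliáš, Kaplan, Mansour and Moran [EKMM24] model prior knowledge about an online problem as a class $\mathcal H$ of $\ell$ likely inputs. A *predictor* learns from the arriving requests which member of $\mathcal H$ to trust, and an *algorithm* acts on its prediction. For caching, they obtain a randomized algorithm with expected cost $\mathrm{OPT}+O(\mu^\star+k\log \ell)$, where $\mu^\star$ counts the time steps at which the best hypothesis names the wrong page.

This guarantee presumes that the input and the hypothesis share a clock. Suppose that the hypotheses are recorded traces of a program. Today's execution may handle one extra interrupt, leave out a subroutine, or repeat a loop once more. From then on a trace can be wrong at every time step, although it still describes the future perfectly. How much is such a hypothesis worth?

Two natural approaches lose more than a constant factor. The first is to issue a new prediction whenever the input slips. The reduction of [EKMM24] charges $k$ for each new prediction, whereas one inserted request changes the optimum by at most 2. The second is to treat the offset between the input and the hypothesis as the state of a metrical task system on the line. General algorithms for such systems are not constant-competitive [BCR23].

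Our approach tolerates an unknown offset. When the input and the prediction disagree, we park a server at *both* points involved and erase both points from both sequences. This removes the disagreement, and at least one of the two points is really affected by an edit. Once sufficiently many distinct points have been requested, we can recover the past alignment exactly and release the parked servers.

### 1.1 Performance bounds

Figure 1 compares our bounds with those of [EKMM24]. None of them depends on the length of the input. Our constants are absolute but large, and we have not optimized them.

| Source of regret | Caching, randomized [EKMM24] | $k$-server, deterministic (this paper) |
|---|---|---|
| initial choice of a hypothesis | $\Theta(k\log\ell)$ | $\Theta(k\log\ell)$ |
| substituted request | $O(1)$ | $\Theta(1)$ |
| inserted or deleted request | not covered | $\Theta(1)$ |
| jump over $L$ requests | not covered | $\Theta(k\log(1+L/k))$ |
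| change of the hypothesis | not covered | $\Theta(k\log \ell)$ |

*Figure 1: Worst-case regret per event. Our lower bounds hold already for randomized caching.*

**Organization.** Section 2 states the results and Section 3 discusses earlier work. Section 4 is a warm-up on caching. Section 5 solves the $k$-server problem with one nearby prediction. Section 6 treats arbitrary classes and inputs, robustness, and lower bounds.

## 2 Main Results

In the $k$-server problem, $k$ servers start in a configuration $x_0$ of distinct points of a metric space $U$, whose diameter we assume to be at most 1. Requests $r=r_1,\dots,r_T\in U$ arrive online, and each must be visited by a server. The cost is the total distance traveled, and the *regret* is the cost minus the offline optimum $\mathrm{OPT}(r)$. All optima are taken from $x_0$. Caching is the case of the uniform metric.

We allow servers to share a point and to move at any time. As usual, a solution can be made *lazy* online at no extra cost, so that it moves only one server at a time, and only to an uncovered request.

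We write $u_{(i,j]}=u_{i+1}\cdots u_j$. The edit distance $\mathrm{ed}(u,v)$ is the least number of insertions, deletions and substitutions turning $u$ into $v$. Deleting a request does not increase the optimum, and an inserted request can be served by a round trip. Hence
$$|\mathrm{OPT}(u)-\mathrm{OPT}(v)|\le 2\,\mathrm{ed}(u,v).\tag{1}$$

### The Learning Task: Following a Walk through the Hypotheses

**Hypotheses.** The class $\mathcal H$ consists of sequences $h^1,\dots,h^\ell$ over $U$. A known number $N$ bounds their lengths and $T$. We set $h^a_i=\bot\notin U$ for every index $i$ outside $\{1,\dots,|h^a|\}$.

A *walk* assigns to each time $t\in\{1,\dots,T\}$ a hypothesis $a_t$ and an integer offset $o_t\in[-N,N]$. It explains the request $r_t$ by the symbol $h^{a_t}_{t+o_t}$. We set $a_0=a_1$, $o_0=0$ and $o_{T+1}=|h^{a_T}|-T$, so that a walk leads from the beginning of a hypothesis to the end of one. Its cost is $k\ln\ell$ plus the following charges:

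- $1$ for each *mistake*, i.e., each $t\le T$ with $r_t\ne h^{a_t}_{t+o_t}$;
- $\phi(|o_t-o_{t-1}|)$ for the *jump* at each $t\le T+1$, where $\phi(L)=k\ln(1+L/k)$;
- $k\ln\ell$ for each *change*, i.e., each $t\le T$ with $a_t\ne a_{t-1}$.

Let $\eta^\star$ be the least cost of a walk for the input $r$. The function $\phi$ is increasing and subadditive. It satisfies $\phi(L)\le L$, and $\phi(L)\ge L\ln2$ for $L\le k$.

**Theorem 1 (Caching and $k$-server).** *There is a deterministic polynomial-time online algorithm whose cost on every input $r$ is at most $\mathrm{OPT}(r)+O(\eta^\star)$. In particular, its cost is at most*
$$\mathrm{OPT}(r)+O\Big(\min_{a}\mathrm{ed}(r,h^a)+k\log\ell\Big).$$

The algorithm uses two predictors. The outer one keeps a prediction within edit distance $k/16$ of the current part of the input, and makes $O(\eta^\star/k)$ switches. The inner one keeps pace with that prediction at constant cost per edit. Section 6.3 adds a worst-case guarantee while preserving the regret bound.

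None of the three charges can be lowered by more than a constant factor.

**Theorem 2 (Lower bounds).** *Let $k\ge2$, $\ell\ge2$ and $J,L\ge1$. In each case below, there are a hypothesis class and a distribution of caching inputs on which every randomized algorithm has the stated expected regret.*

1. *There is one hypothesis, and each input has a walk with at most $J$ mistakes and no jumps. The regret is at least $J/2$.*
2. *There is one hypothesis, and each input has a walk with no mistakes and at most $J+1$ jumps, each of length at most $L$. The regret is $\Omega(J\phi(L))$.*
3. *There are at most $\ell$ hypotheses, and each input has a walk with no mistakes, no jumps and at most $J-1$ changes. The regret is $\Omega(Jk\log\ell)$.*

Even the edit-distance bound is out of reach for the learning task of [EKMM24], in which a predictor pays 1 per wrong request and $k$ per revision of its predicted suffix. Take a hypothesis with no repeated page, made of $J$ blocks of length $k+1$. Delete the first page of each block independently with probability $1/2$. At the start of a block, the two possible continuations disagree in all of the next $k$ positions. The standing prediction is therefore wrong at least $k/2$ times on one of them. Every predictor thus has expected loss at least $Jk/4$, although the edit distance is at most $J$.

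## 3 Related Work

The model and the separation into predictor and algorithm come from [EKMM24], which improved the regret bound of Emek, Kutten and Shi [EKS21] for caching with several predictors. Both use randomized expert algorithms in the manner of Blum and Burch [BB00].

The closest works on misaligned predictions are by Lykouris and Vassilvitskii [LV21] and by Jiang, Panigrahi and Sun [JPS20]. Each considers one predictor and its own variant of edit distance. The former obtain cost $O(\mathrm{OPT}+\text{error})$ for caching with next-arrival predictions. The latter obtain a bound of this form for weighted caching with one extra cache slot. Both lose a multiple of $\mathrm{OPT}$, whereas our loss is additive and needs no extra server. On the other hand, [JPS20] charge an edit by the weight of its page, while we charge it at the diameter of the space.

Coester, Tudose and Turoczy [CTT26] prove an additive bound for metrical task systems with a nearby predicted instance, comparing the two instances time step by time step. Competitive ratios with one predicted request sequence are studied in [IMMR20] for page migration and in [CCDZ25] for a family of problems that includes $k$-server. We know of no earlier additive regret bound for caching that is linear in the edit distance with a coefficient independent of $k$.

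Several of our tools are borrowed:

- Giving up both points of a conflict is the classical 2-approximation for vertex cover.
- Arguments that cheap alignments must meet unless the strings are compressible appear in sketching of edit distance [KPS21].
- Our outer predictor combines Weighted Majority [LW94], weight sharing [HW98], and the majority-ball selection used for robust estimation in metric spaces [NY83, HS16].
- Our lower bounds use a shortened, scalable version of the construction in [EKMM24]. That paper proves the analogues of case 1 of Theorem 2 for deterministic algorithms and of case 3 for $J=1$.

## 4 Warm-up: Caching with Few Edits

Consider caching with one hypothesis $y$, and suppose that $d=\mathrm{ed}(r,y)\le k/2$. In this setting, the offset need not be learned at all. View the cache as $k$ slots and run Belady's optimal algorithm FitF [Bel66] on $y$. On a fault, it evicts the page whose next request is furthest in the future.

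**Observation 3.** *If $y_i=y_j$ and $0<j-i\le k$, then FitF serves both requests from the same slot.*

Indeed, if the page were evicted at a time $t$ with $i<t<j$, then the other $k-1$ cached pages would all be requested strictly between $t$ and $j$. There are at most $k-2$ such time steps.

**Algorithm.** At time $t$, look for an index $i$ with $|i-t|\le k/2$ and $y_i=r_t$. Serve $r_t$ from the slot that FitF uses for $y_i$, or from slot 1 if there is no such index. A page may occupy several slots.

**Proposition 4.** *This algorithm pays at most $\mathrm{OPT}(r)+4d$.*

*Proof.* Label each request of $y$ and of $r$ by its slot. The cost of a labeled sequence is the number of times a slot changes its content. Deleting a labeled request does not increase this number, and inserting one increases it by at most 2.

If an optimal edit script preserves $y_i$ as $r_t$, then $|i-t|\le d\le k/2$. By Observation 3, the two requests have the same label. So the labeled $r$ arises from the labeled $y$ by deletions and at most $d$ insertions. Its cost is at most $\mathrm{OPT}(y)+2d$, and (1) completes the proof. ∎

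Observation 3 has no analogue in general metrics, where an optimal solution may vacate a point just before it is requested again. The next section uses a different idea.

## 5 $k$-Server with One Nearby Prediction

**Learning task.** We are given a sequence $y$, and an input $u$ arrives online. We are promised that
$$d:=\mathrm{ed}(u,y_{(0,e]})\le k/16$$
for some $e$. Neither $d$ nor $e$ is known. The predictor maintains a *pointer* into $y$ and a set of *pinned* points. It must pin each request or match it to a position of $y$.

For a set $S$, let $u\setminus S$ denote $u$ with all occurrences of the points of $S$ erased.

### 5.1 Predictor

A *run from $(s,i)$* starts after time $s$, with pointer $j=i$ and pinned set $S=\emptyset$. It ignores requests in $S$. On a request $p\notin S$, it finds the first index $j'>j$ with $y_{j'}\notin S$.

- If $y_{j'}=p$, the request is *matched* and the pointer moves to $j'$.
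- Otherwise, there is a *conflict*. The run adds $p$ to $S$, together with $y_{j'}$ if $j'$ exists. The pointer stays.

After every time $t$, the run satisfies
$$u_{(s,t]}\setminus S=y_{(i,j]}\setminus S.\tag{2}$$

**Lemma 5.** *Suppose that $u_{(s,t]}\setminus B=y_{(i,i']}\setminus B$ for a set $B$. Let $j$ and $S$ be the state of the run from $(s,i)$ after time $t$. Then $|S\cup B|\le2|B|$, and the part of $y$ between the pointers $j$ and $i'$ contains only points of $S\cup B$.*

*Proof.* We claim that every conflict up to time $t$ pins a new point of $B$. Suppose that a conflict at a request $p$ does not. Let $Z$ be the union of $B$ and the set pinned before this conflict. By (2), the parts of $u$ and $y$ consumed before this request become the same string $w$ when $Z$ is erased.

Since $p\notin Z$, the string $wp$ is a prefix of $u_{(s,t]}\setminus Z=y_{(i,i']}\setminus Z$, and hence of $y_{(i,|y|]}\setminus Z$. But the last string equals $w$ if $j'$ does not exist, and otherwise starts with $wy_{j'}\ne wp$. This contradiction proves the claim.

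There are thus at most $|B|$ conflicts, and each pins at most one point outside $B$. Finally, (2) gives $y_{(i,j]}\setminus(S\cup B)=y_{(i,i']}\setminus(S\cup B)$, which is the second assertion. ∎

A pinned point occupies a server, so we cannot keep it pinned forever. We restart the run periodically, always from a pair that provably lies on an optimal alignment.

**Alignments.** The *alignment graph* has vertices $(t,j)$ for $0\le t\le|u|$ and $0\le j\le |y|$. We call $t$ the *row*. The edges into $(t,j)$ come

- from $(t-1,j)$, reading $u_t$, at cost 1;
- from $(t,j-1)$, reading $y_j$, at cost 1;
- from $(t-1,j-1)$, reading both, at cost $\mathbf 1[u_t\ne y_j]$.

The distance from $(0,0)$ to $(|u|,e)$ is $d$. For a path $P$, let $B(P)$ be the set of points read by its edges of cost 1. If $P$ visits $(s,i)$ and later $(t,i')$, then
$$|B(P)|\le2\,\mathrm{cost}(P)\qquad\text{and}\qquad u_{(s,t]}\setminus B(P)=y_{(i,i']}\setminus B(P).\tag{3}$$

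**Rounds.** Let $M=\lceil k/2\rceil$, so that $M>4d$ and $M+8d\le k$. Split $u$ greedily into maximal intervals with at most $M$ distinct points. These are the *rounds* $(t_{n-1},t_n]$ for $n=1,\dots,m$, with $t_0=0$. Every round except the last contains exactly $M$ distinct points. A new round is recognized when its first request arrives.

> **Predictor 1: pinning with delayed restarts**
>
> Set the first *anchor* to $v_0=(0,0)$. In rounds 1 and 2, follow the run from $v_0$. At the start of each round $n\ge3$:
>
> 1. Compute a cheapest path from $v_{n-3}$ to row $t_{n-1}$.
> 2. Let the anchor $v_{n-2}$ be a vertex of this path in row $t_{n-2}$.
> 3. Start a new run from $v_{n-2}$, simulate it on round $n-1$, and follow it during round $n$.

**Lemma 6.** *Some path of cost $d$ from $(0,0)$ to $(|u|,e)$ visits all the anchors.*

*Proof.* By induction, let $Q$ be such a path through $v_0,\dots,v_{n-3}$, and let $Q'$ be its part after $v_{n-3}$. Let $P$ be the path computed at the start of round $n$. Since $Q'$ reaches row $t_{n-1}$, we have $\mathrm{cost}(P)\le d$. Thus $|B(P)\cup B(Q')|\le4d<M$, and round $n-1$ contains a request $u_t=p$ outside this union.

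Both paths start at $v_{n-3}$ and read $p$ only on edges of cost 0. So both match the first occurrence of $p$ in $u$ after $v_{n-3}$ to its first occurrence in $y$ after $v_{n-3}$, the second to the second, and so on. In particular, they enter row $t$ at the same vertex $v$.

The part of $P$ up to $v$ is a cheapest path from $v_{n-3}$ to $v$. It contains $v_{n-2}$ because $t>t_{n-2}$. Substituting it for the corresponding part of $Q$ completes the induction. ∎

### 5.2 Algorithm

Fix a lazy optimal solution $X_0=x_0,X_1,\dots,X_{|y|}$ for $y$, called the *reference*. Its servers always occupy distinct points, so each request is served by a unique server. Let $C(j)$ be its cost on $y_{(0,j]}$. Moving between $X_i$ and $X_j$ costs at most $|C(i)-C(j)|$.

**Lemma 7.** *If $y_{(i,j]}$ contains $z\le k$ distinct points, then at most $z$ servers serve its requests in the reference, and $C(j)-C(i)\le2z$.*

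*Proof.* Let $Z$ be the set of these points. A server that serves one of these requests stays within $Z$ until time $j$. This proves the first claim.

Obtain a configuration $Y$ from $X_j$ by moving servers from outside $Z$ onto the uncovered points of $Z$. Exactly $z$ servers of $Y$ lie in $Z$. All others have the same position in $X_i$, $Y$ and $X_j$. Moving from $X_i$ to $Y$, serving $y_{(i,j]}$ there, and moving to $X_j$ costs at most $2z$. By optimality, the reference pays no more. ∎

> **Algorithm 2: $k$-server with one nearby prediction**
>
> At the start of a round, return all borrowed servers and move to $X_j$, where $j$ is the pointer of the run followed in this round. Order the servers by the first request after position $j$ that they serve in the reference, placing unused servers last.
>
> - On a matched request, execute the moves of the reference up to the new pointer.
> - Any other request is at a pinned point. Unless a borrowed server is already parked there, borrow the last unborrowed server in the order and park it there for the rest of the round.

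**Theorem 8.** *If $d=\mathrm{ed}(u,y_{(0,e]})\le k/16$, then Algorithm 2 serves $u$ at cost at most $\mathrm{OPT}(u)+82d+k$. If $e=|y|$, the term $k$ can be omitted.*

*Proof.* We may assume that $u$ is nonempty. Let $Q$ be the path from Lemma 6. Extend the anchors to vertices $v_n=(t_n,e_n)$ of $Q$ for all $0\le n\le m$, with $e_m=e$.

Let $Q_n$ be the part of $Q$ from $v_{\max\{n-2,0\}}$ to $v_n$, and put $B_n=B(Q_n)$. Every edge of $Q$ lies in at most two such parts. By (3),
$$|B_n|\le2d\qquad\text{and}\qquad\sum_n|B_n|\le4d.$$

The run followed in round $n$ starts at the first vertex of $Q_n$. Let $j_n$ and $j'_n$ be its pointers at the start and at the end of round $n$, and let $S_n$ be its pinned set at the end of that round. By (3), Lemma 5 applies with $B=B_n$ at both times $t_{n-1}$ and $t_n$. Together with Lemma 7, it gives
$$|S_n|\le2|B_n|,\qquad|C(j_n)-C(e_{n-1})|\le4|B_n|,\qquad|C(j'_n)-C(e_n)|\le4|B_n|.\tag{4}$$

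*Feasibility.* Every point of $y_{(j_n,j'_n]}$ is requested in round $n$ or belongs to $S_n$. By Lemma 7, the reference serves this stretch with at most $M+|S_n|$ servers, and they form an initial segment of the order. We borrow at most $|S_n|$ servers from the other end. Since $M+2|S_n|\le M+8d\le k$, no borrowed server is needed by the reference during the round.

*Cost.* Put $j'_0=0$ and $B_0=\emptyset$. Round $n$ pays for moving to $X_{j_n}$, for following the reference, and for borrowing and returning servers. This costs at most
$$|C(j_n)-C(j'_{n-1})|+\big(C(j'_n)-C(j_n)\big)+2|S_n|.$$
By (4), this is at most $C(e_n)-C(e_{n-1})+4|B_{n-1}|+16|B_n|$. The sum over all rounds is at most $C(e)+80d$.

Finally, $C(e)\le\mathrm{OPT}(y_{(0,e]})+k$, since the reference could serve this prefix optimally and then move to $X_e$. If $e=|y|$, then $C(e)=\mathrm{OPT}(y)$. Both claims now follow from (1). ∎

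## 6 Agnostic Setting

**Learning task.** We now have $\ell$ hypotheses and no promise on the input. The predictor splits the input into *phases* and announces one sequence at the start of each. The requests of a phase must stay within edit distance $k/16$ of a prefix of that sequence, except for the request that closes the phase. The goal is to close few phases.

We first relate walks to edit distance.

**Lemma 9.**

*(a) For every $a$, we have $\eta^\star\le2\,\mathrm{ed}(r,h^a)+k\ln\ell$.*

*(b) Suppose that, at the times in $(s,s+n]$, a walk uses only hypothesis $a$, makes $\mu$ mistakes, and makes jumps of total length $\lambda$. Then, for every integer $z$,*
$$\mathrm{ed}\big(r_{(s,s+n]},\,h^a_{(s+z,s+z+n]}\big)\le\mu+2\lambda+2|o_s-z|.$$

*Proof.* (a) Take an optimal alignment path of $r$ and $h^a$, and define $o_t$ so that it enters row $t$ at $(t,t+o_t)$. A mistake at $t$ requires the entering edge to have cost 1. The total length of the jumps is at most the number of non-diagonal edges. The claim follows from $\phi(L)\le L$.

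(b) Start with the string read at the constant offset $z$. Shift the offset to $o_s$, and then apply the jumps from left to right. Each unit of shift acts on a suffix read at a constant offset, so it amounts to one deletion and one insertion. Finish with $\mu$ substitutions. ∎

### 6.1 Predictor

Let $D_n(u,v)=\mathrm{ed}(u_{(0,n]},v_{(0,n]})$. Each $D_n$ satisfies the triangle inequality. Also, $D_{n-1}\le D_n$ [Ukk85]. To see this, consider the last vertex of an optimal path to $(n,n)$ that lies in $[0,n-1]^2$. By symmetry it is $(n-1,j)$. The rest of the path costs at least $n-1-j$, which suffices to reach $(n-1,n-1)$ instead.

Set $b=\lceil k/200\rceil$ and $\gamma=4(b-1)$. Then
$$3\gamma\le k/16\qquad\text{and}\qquad k/201\le\phi(b)\le k\ln2.$$

A *candidate* is a pair $c=(a,z)$, where $a$ is a hypothesis and $z$ is a multiple of $b$ with $|z|\le N+b$. In a phase starting after time $s$, it predicts the sequence
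$$\pi^c=h^a_{s+z+1}h^a_{s+z+2}\cdots.$$
Weight is shared among candidates using the following coefficients. We put $K(c,c)=1$. For distinct $c=(a,z)$ and $c'=(a',z')$, we put
$$K(c,c')=\frac{\ell^{-\mathbf 1[a\ne a']}}{30\,(1+|z-z'|/b)^2}.$$
Since $\sum_{\nu\in\mathbb Z}(1+|\nu|)^{-2}<5/2$, we have $\sum_{c'}K(c,c')\le7/6$.

> **Predictor 3: longest-lasting majority**
>
> Give weight $1/\ell$ to each candidate $(a,0)$ and weight 0 to all others. A *majority* is a set with more than half of the total weight. In each phase:
>
> 1. For each $c$ of positive weight, find the largest $n_c\le N$ such that $\{c':D_{n_c}(\pi^c,\pi^{c'})\le2\gamma\}$ is a majority. Announce $\pi=\pi^{\hat c}$, where $\hat c$ maximizes $n_c$.
> 2. After the first $n$ requests $u$ of the phase, call $c$ *near* if $D_n(u,\pi^c)\le\gamma$, and *far* otherwise. The first request after which the near candidates are not a majority *closes* the phase.
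> 3. When the phase closes, halve the weights of the far candidates. Then simultaneously replace each weight $w(c')$ by $\sum_cw(c)K(c,c')$.

**Lemma 10.** *If the first $n$ requests $u$ of a phase do not close it, then $D_n(u,\pi)\le3\gamma$.*

*Proof.* The near candidates form a majority $G$, and any two of them are within $D_n$-distance $2\gamma$. Hence $n_c\ge n$ for every $c\in G$ of positive weight, and so $n_{\hat c}\ge n$. By monotonicity, the candidates within $D_n$-distance $2\gamma$ of $\pi$ also form a majority. This majority meets $G$, and the triangle inequality gives the claim. ∎

**Lemma 11.** *The number $\sigma$ of closed phases is $O(\eta^\star/k)$. This remains true if arbitrary intervals of the input are left out between consecutive phases.*

*Proof.* Assume that $\sigma\ge1$. When a phase closes, at least half of the weight is far. The total weight is therefore multiplied by at most $\frac34\cdot\frac76=\frac78$.

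For a lower bound on the weight, fix a walk of cost $\eta^\star$. Let phase $i$ start after time $s_i$, with $s_1=0$. We round the offsets of the walk lazily. Put $z_1=0$. For $i\geq2$, keep $z_i=z_{i-1}$ if $|o_{s_i}-z_{i-1}|\le b-1$. Otherwise, *reset* $z_i$ to a multiple of $b$ closest to $o_{s_i}$. In both cases $|o_{s_i}-z_i|\le b-1$.

Let $c_i=(a_{s_i},z_i)$, and let $f$ count the phases $i\le\sigma$ at whose closing $c_i$ is far. Following the weight along $c_1,\dots,c_\sigma$ gives
$$\frac1\ell\cdot2^{-f}\prod_{i=2}^{\sigma}K(c_{i-1},c_i)\le\Big(\frac78\Big)^{\sigma}.\tag{5}$$
We bound the contributions to the left-hand side one at a time.

*Far phases.* Suppose that the walk makes no change during phase $i$, and that its $\mu$ mistakes and total jump length $\lambda$ in this phase satisfy $\mu+\lambda\le b-1$. By Lemma 9(b), $c_i$ stays within distance $4(b-1)=\gamma$ of the input. In every other phase, the walk pays at least $\min\{k\ln2,\phi(b)\}\ge k/201$, by subadditivity of $\phi$. Hence $f\le201\,\eta^\star/k$.

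*Resets.* Let $\nu_i=|z_i-z_{i-1}|/b$, and suppose that $\nu_i\ge1$. Let $i'$ be the index of the previous reset, or 1 if there is none. Then
$$|o_{s_{i'}}-z_{i-1}|\le b/2\qquad\text{and}\qquad|o_{s_i}-z_{i-1}|\ge\max\{b,\ \nu_ib-b/2\}.$$
Thus $|o_{s_i}-o_{s_{i'}}|\ge\nu_ib/2$. The jumps during $(s_{i'},s_i]$ therefore cost at least
$$\phi(\nu_ib/2)\ge k\ln(1+\nu_i/400)\ge\tfrac{k}{400}\ln(1+\nu_i).$$
These time intervals are disjoint, so $\sum_i\ln(1+\nu_i)\le400\,\eta^\star/k$.

*Changes.* Let $\chi_i=\mathbf 1[a_{s_i}\ne a_{s_{i-1}}]$. The definition of the cost of a walk gives $(1+\sum_i\chi_i)\ln\ell\le\eta^\star/k$.

If $c_i\ne c_{i-1}$, then either $\nu_i\ge1$, or $\chi_i=1$ and $\ell\ge2$. Since $\ln30\le5\ln2$, in all cases
$$-\ln K(c_{i-1},c_i)\le7\ln(1+\nu_i)+6\chi_i\ln\ell.$$
Taking logarithms in (5), we conclude that
$$\sigma\ln\tfrac87\le\ln\ell+f\ln2+7\sum_i\ln(1+\nu_i)+6\ln\ell\sum_i\chi_i=O(\eta^\star/k).\qquad∎$$

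### 6.2 Algorithm

> **Algorithm 4: $k$-server, agnostic setting**
>
> At the start of each phase of Predictor 3, move to $x_0$ and start Algorithm 2 with $y=\pi\setminus\{\bot\}$. If a request closes the phase, serve it with an arbitrary server. Otherwise, pass it to Algorithm 2.

*Proof of Theorem 1.* Let $u^i$ be the requests passed to Algorithm 2 in phase $i$. Erasing a symbol from two strings does not increase their edit distance, and $u^i$ does not contain $\bot$. By Lemma 10, $u^i$ is within edit distance $3\gamma\le k/16$ of a prefix of $y$. By Theorem 8, the whole phase costs at most $\mathrm{OPT}(u^i)+O(k)$.

Moreover, $\mathrm{OPT}(u^i)$ exceeds by at most $k$ what an optimal solution for $r$ pays on the same requests. The total cost is therefore at most
$$\mathrm{OPT}(r)+O\big(k(\sigma+1)\big).\tag{6}$$
If $\eta^\star\ge\phi(b)\ge k/201$, Lemma 11 gives the desired bound.

Suppose now that $\eta^\star<\phi(b)$. Then $\ell=1$. Let an optimal walk have $\mu$ mistakes and total jump length $\lambda$, including the final jump. From $\phi(\mu+\lambda)\le\eta^\star$ we get $\mu+\lambda\le b-1$, and then $\mu+\lambda\le\eta^\star/\ln2$.

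All the initial weight is on the candidate $(1,0)$, which stays near by Lemma 9(b). So the first phase never closes, and $y=h^1$. Since $\big||h^1|-T\big|=|o_{T+1}|\le\lambda$, Lemma 9(b) also gives $\mathrm{ed}(r,h^1)\le\mu+3\lambda\le k/16$. Theorem 8 with $e=|y|$ bounds the regret by $82(\mu+3\lambda)=O(\eta^\star)$.

The bound in terms of edit distance follows from Lemma 9(a). As for the running time, there are $O(\ell N)$ candidates and at most $N$ phases. Edit distances and anchors are shortest-path computations, and the reference is computable in polynomial time by minimum-cost flow [CKPV91]. ∎

### 6.3 Achieving Robustness

**Lemma 12.** *For every online algorithm $\mathcal B$, there is an algorithm with cost at most*
$$\mathrm{OPT}(r)+O\big(\min\{\eta^\star,\ \mathrm{cost}(\mathcal B)+k\}\big).$$

*Proof.* Make $\mathcal B$ lazy and simulate it on the whole input. Whenever a phase of Algorithm 4 closes, move to the configuration of $\mathcal B$ and follow it until it has paid at least $k$. Then start the next phase.

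Each such interruption costs $O(k)$, so (6) still holds. Lemma 11 allows these interruptions, and none occurs when $\eta^\star<\phi(b)$. Hence the regret is still $O(\eta^\star)$. All interruptions except possibly the last are completed, so $\sigma\le\mathrm{cost}(\mathcal B)/k+1$. Substituting this into (6) gives the other bound. ∎

The proof applies to each outcome of the random choices of $\mathcal B$. For caching, the $O(\log k)$-competitive marking algorithm [FKL+91] thus gives an $O(\log k)$-competitive algorithm with regret $O(\eta^\star)$.

### 6.4 Lower Bounds

Let $1\le g\le k/2$. A *gadget* uses four disjoint sets of fresh pages: $F$ of size $k-2g$, and $A_0,A_1,A_2$ of size $g$ each. Writing a set means requesting its pages in a fixed order. The two versions of the gadget are
$$G_\beta=F\,A_0\,A_1\,A_2\ \ F\,A_2\,A_\beta,\qquad\beta\in\{0,1\}.$$
Both have length $2k+g\le3k$.

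**Lemma 13.** *On a concatenation of $n$ gadgets with disjoint page sets and independent uniform bits, every online caching algorithm has expected regret at least $ng/2$.*

*Proof.* An offline solution loads each page once, evicting $A_{1-\beta}$ to make room for $A_2$. An online algorithm loads all $k+g$ pages of a gadget by the end of the prefix $FA_0A_1A_2$. At that moment, at least $g$ of them are missing from its cache, and the missing set is independent of $\beta$. Each missing page is requested again with probability at least $1/2$. ∎

*Proof of Theorem 2.* In every case, the input is distributed as in Lemma 13.

*Case 1.* Take $g=1$, and let the hypothesis consist of $J$ gadgets in version $G_0$. The input differs from it in at most $J$ positions, and the regret is at least $J/2$.

*Case 2, with $L<24k$.* Take $g=\min\{L,\lfloor k/2\rfloor\}\ge L/72$. The hypothesis consists of $J$ copies of $FA_0A_1A_2\,FA_2A_0A_1$ on disjoint pages. Either version of a gadget arises from its copy by skipping $g\le L$ consecutive requests. The regret is at least $Jg/2=\Omega(J\phi(L))$.

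For the remaining cases, take $g=\lfloor k/2\rfloor$ and an integer $q\ge1$. Arrange $Jq$ gadgets into $J$ groups of $q$. For $x\in\{0,1\}^q$, let $W_i(x)$ be the $i$th group with bits $x$. The input is $W_1(x_1)\cdots W_J(x_J)$ for independent uniform $x_1,\dots,x_J$. By Lemma 13, the regret is $\Omega(Jqk)$.

*Case 2, with $L\ge24k$.* Take $q=\lfloor\log_4(L/(6k))\rfloor=\Omega(\ln(1+L/k))$. The hypothesis lists all $2^q$ versions of the first group, then all versions of the second, and so on. Each list has length at most $3kq2^q\le L/2$. The input is read from the hypothesis with at most $J+1$ jumps, each of length at most $L$.

*Case 3.* Take $q=\lfloor\log_2\ell\rfloor$ and the hypotheses $h^x=W_1(x)\cdots W_J(x)$ for $x\in\{0,1\}^q$. The walk that uses $h^{x_i}$ during the $i$th group has no mistakes, no jumps and at most $J-1$ changes. ∎
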